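# How Many Logit Moments Can Calibrated Risk Scores Share? Sharp Prevalence Bounds for the Joint Fairness Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint fairness model (JFM) of Do et al. encourages groups to have the same mean logit among cases and the same mean logit among non-cases. On the probability scale, these two conditions are incompatible with calibration unless prevalences are equal or prediction is perfect. We ask how far prevalences can differ when the conditions are imposed on the logit scale. Suppose that calibrated logits lie in an interval of length $2B$ and share $m$ moments among non-cases and $n$ moments among cases. We show that the largest prevalence log odds ratio is exactly twice the best logarithmic error in approximating the exponential by rational functions of type $(m,n)$. For the JFM criterion we solve this problem explicitly. We then determine the limiting ratio throughout the transition in which the classical incompatibility returns. Forcing the log odds ratio below $D$ takes
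$$\frac B\pi+\frac{\log B}{\pi^2}\log\frac{2}{\sinh(D/2)}+o(\log B)$$
moments per class. To our knowledge, only the first term was known for the approximation problem. With $\lfloor B/\pi\rfloor$ moments, the largest odds ratio tends to $9+4\sqrt5$. Finally, we apply the bounds to published age-specific COVID-19 mortality rates.

**Key words:** algorithmic fairness; calibration; logistic regression; moment problem; rational approximation.

## 1. Introduction

### 1.1 Applied Context

Clinical risk models are often used in groups with very different event rates. In the COVID-19 cohort of Do et al. (2021), mortality was 4.44% at ages 50–64 and 33.05% at ages 85 and over. Their joint fairness model (JFM) fits one logistic regression per group. It penalizes between-group differences in the mean linear predictor, separately among cases and among non-cases. Working with the linear predictor rather than the predicted probability makes the penalty convex.

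A clinician also needs the predicted risks to be calibrated in each group. It therefore matters whether a calibrated score, such as the true risk, can have zero penalty when event rates differ this much. One would also like to know what happens if the penalty is tightened to match variances or higher moments.

### 1.2 Existing Approaches

Kleinberg et al. (2017) proved that calibration and equal class-conditional mean *probabilities* require equal prevalences or perfect prediction. Pleiss et al. (2017) and Elzayn and Goldin (2026) quantified this trade-off on the same scale. Reich and Vijaykumar (2021) showed that thresholded calibrated scores can nevertheless have equal error rates. Smola and Smola (2026) studied finite lists of criteria and obtained approximate impossibility results for optimally chosen lists.

The logit-scale penalty was used by Bechavod and Ligett (2017), and Do et al. (2022) added a variance term to it. Lohaus et al. (2020) showed that convex relaxations can be satisfied by unfair classifiers. None of these works determines which prevalences the logit-scale conditions allow.

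Our answer involves rational approximation of the exponential. Its *absolute* error was determined by Braess (1984) on a fixed interval and by Magnus and Meinguet (2024) on growing intervals. For *relative* error on growing intervals, Borwein et al. (1996) and Rakhmanov et al. (1998) located the threshold between possible and impossible approximation to first order. For type $(n,n)$ it occurs at interval length $2\pi n$. We know of no earlier result giving the size of the error at this threshold or the width of the transition.

In this paper we reduce the fairness question exactly to the approximation problem and resolve that transition. Section 2 formulates the question. Section 3 gives the reduction, identifies all scales on which the classical impossibility holds, and solves the JFM case. Section 4 states the main result, Theorem 4.1. Section 5 returns to the COVID-19 example, and Section 6 concludes. Proofs are in the appendices.

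## 2. Problem Formulation

For $k=1,\dots,K$, let $y_k\in\{0,1\}$ be the outcome in group $k$ and $S_k$ its score on the logit scale, for example $S_k=\mathbf X_k\boldsymbol\beta_k$. Let $\theta_k$ be the log odds of the prevalence $\Pr(y_k=1)$. Let $\mu_k$ and $\nu_k$ be the laws of $S_k$ given $y_k=0$ and $y_k=1$, respectively. With $\sigma(s)=1/(1+e^{-s})$, the score is *calibrated* if $\Pr(y_k=1\mid S_k)=\sigma(S_k)$. By Bayes' rule, this is equivalent to
$$d\nu_k(s)=e^{s-\theta_k}\,d\mu_k(s).\tag{1}$$

Conversely, any probability measure $\mu_k$ with $e^{\theta_k}=\int e^s d\mu_k<\infty$ defines a calibrated score. That score is the linear predictor of a correctly specified logistic model with one covariate and coefficient 1.

We call the scores *$(m,n)$-balanced* if all $\mu_k$ have the same first $m$ moments and all $\nu_k$ have the same first $n$ moments. The population JFM fairness penalty vanishes exactly when the scores are $(1,1)$-balanced. For $B>0$, define
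$$\Delta_{m,n}(B)=\sup\{\theta_2-\theta_1:\ S_1,S_2\in[-B,B]\text{ are calibrated and }(m,n)\text{-balanced}\}.$$
Translating every $\mu_k$ and $\nu_k$ by a constant preserves balance, and preserves (1) if that constant is added to every $\theta_k$. Thus only the length of the interval matters.

This quantity also measures disparity in error rates. Put $\mathrm{FPR}_k=\int\sigma\,d\mu_k$ and $\mathrm{FNR}_k=\int(1-\sigma)\,d\nu_k$. By (1), $\mathrm{FPR}_k/\mathrm{FNR}_k=e^{\theta_k}$, as in Pleiss et al. (2017). Hence $e^{\Delta_{m,n}(B)}$ is also the largest value of $(\mathrm{FPR}_2/\mathrm{FPR}_1)/(\mathrm{FNR}_2/\mathrm{FNR}_1)$.

**Example.** Let $L=\frac13\log5$. On the points $(-2L,L)$, take $\mu_2=(\frac12,\frac12)$ and $\nu_2=(\frac16,\frac56)$. Then (1) holds with $\theta_2=\frac13\log\frac{27}{25}$. Let $(S_1,y_1)$ have the law of $(-S_2,1-y_2)$. Both groups are calibrated and have conditional means $-L/2$ and $L/2$, but $\theta_1=-\theta_2$, so their error rates differ. Proposition 2.1 of Do et al. (2021), which bounds the differences in these rates by the differences in mean logits, therefore does not hold as stated.

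## 3. Exact Bounds on the Prevalence Gap

### 3.1 Reduction to rational approximation

Let $I$ be a compact interval, and let $\mathcal V_0,\mathcal V_1$ be linear spaces of continuous functions on $I$ that contain the constants. Call the scores *$(\mathcal V_0,\mathcal V_1)$-balanced* if $\int P\,d\mu_k$ and $\int Q\,d\nu_k$ do not depend on $k$, for all $P\in\mathcal V_0$ and $Q\in\mathcal V_1$. Write $\operatorname{osc}_I$ for the maximum minus the minimum over $I$.

**Theorem 3.1.** *Among calibrated, $I$-valued, $(\mathcal V_0,\mathcal V_1)$-balanced scores, the maximum of $\theta_2-\theta_1$ is attained and equals*
$$\inf\Big\{\operatorname{osc}_I\Big(s-\log\frac{P(s)}{Q(s)}\Big):\ P\in\mathcal V_0,\ Q\in\mathcal V_1,\ P,Q>0\text{ on }I\Big\}.\tag{2}$$
*In particular, $\Delta_{m,n}(B)$ equals (2) with $I=[-B,B]$ and polynomials of degrees at most $m$ and $n$. Given $\theta_1,\dots,\theta_K$ can be realized by calibrated $(m,n)$-balanced scores in some common interval of length $2B$ if and only if $\max_k\theta_k-\min_k\theta_k\le\Delta_{m,n}(B)$.*

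Proof: See Appendix A.

On the probability scale, (2) vanishes because $e^s=\sigma(s)/\{1-\sigma(s)\}$. This is the theorem of Kleinberg et al. for bounded logits. Very few scales share this property.

**Corollary 3.1.** *Let $\phi$ be continuous and strictly increasing on $I$. Calibration and equal class-conditional means of $\phi(S_k)$ force equal prevalences for all $I$-valued scores if and only if $\phi$ is a fractional-linear function of $\sigma$.*

Proof: See Appendix A.

### 3.2 The JFM criterion and higher moments

**Theorem 3.2.** *Let $u>0$ be the unique solution of*
$$B=(1+\cosh u)\tanh\frac{B+\sinh u-u}{2}.\tag{3}$$
*Then $\Delta_{1,1}(B)=2(\sinh u-u)$. In an extremal pair, $S_1\in\{-\sinh u,B\}$ and $S_2\in\{-B,\sinh u\}$.*

Proof: See Appendix A.

For a few additional moments, the following bound is convenient. It adapts Newman's device, as used by Braess (1984), to relative error. Let
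$$N_n(z)=\sum_{j=0}^n\frac{(2n-j)!\,n!}{(2n)!\,j!\,(n-j)!}z^j$$
be the Padé numerator, so that $N_n(z)/N_n(-z)=e^z+O(z^{2n+1})$.

**Proposition 3.1.** *If $|N_n(z)N_n(-z)|\ge b>0$ for all complex $|z|\le B/2$, then*
$$\Delta_{n,n}(B)\le\frac{4(n!)^2(B/2)^{2n+1}}{b\,(2n)!\,(2n+1)!}.$$

Proof: See Appendix A.

Without any restriction on the scores, even infinitely many moments leave the prevalences unconstrained.

**Proposition 3.2.** *For any $\theta_1,\theta_2\in\mathbb R$, there are calibrated real-valued scores with these prevalence log odds whose class-conditional moments of every order are finite and equal in the two groups.*

Proof: See Appendix A.

## 4. Asymptotic Properties of the Prevalence Gap

We now ask how many moments are needed to restore the impossibility theorem as the range of the scores grows. For $|x|\le1$, let
$$\Omega(x)=\frac1{2\pi}\int_{-\pi}^{\pi}|x-\cos\alpha|\,d\alpha=\frac2\pi\Big(x\arcsin x+\sqrt{1-x^2}\Big).$$
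This is also the limit shape of Plancherel-random Young diagrams (Logan and Shepp, 1977; Vershik and Kerov, 1977). In our notation, the first-order threshold of Borwein et al. (1996) and Rakhmanov et al. (1998) is $m+n=B\,\Omega((m-n)/B)$. The next theorem shows that the transition has width of order $\log B$ and gives its entire profile.

**Theorem 4.1.** *Let $B\to\infty$. Suppose that $x=(m-n)/B$ stays in a compact subset of $(-1,1)$ and that*
$$\frac{m+n-B\,\Omega(x)}{\log B}\to\tau\in[-\infty,\infty].$$
*Then*
$$\Delta_{m,n}(B)\to2\operatorname{arsinh}\big(2e^{-\pi^2\tau/2}\big).$$

Proof: See Appendix B.

The profile does not depend on $x$. Taking $m=n$ and using the monotonicity of $\Delta_{n,n}(B)$ in $n$ gives the following.

**Corollary 4.1.** *For fixed $D>0$, the least $n$ with $\Delta_{n,n}(B)\le D$ is*
$$\frac B\pi+\frac{\log B}{\pi^2}\log\frac2{\sinh(D/2)}+o(\log B).$$
*If $n=B/\pi+o(\log B)$, the largest prevalence odds ratio tends to $(2+\sqrt5)^2=9+4\sqrt5\approx17.9$.*

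At the first-order threshold itself, then, calibrated groups can still have very different prevalences. The expansion resembles the eigenvalue count of Landau and Widom (1980) for time and frequency limiting, although our proof does not use it. The constant $\frac12\sinh(D/2)$ enters as the logarithmic capacity of $[e^{-D/2},e^{D/2}]$, the permitted range of $e^{-s}P(s)/Q(s)$.

## 5. COVID-19 Case Study

The mortality rates in Section 1.1 are the extremes among the four age groups of Do et al. (2021). Their log odds ratio is 2.363, an odds ratio of 10.6. In Theorem 3.2 this corresponds to $u\approx1.818$ and $B\approx4.12$. Calibrated scores with these four mortality rates and zero JFM fairness penalty therefore exist. However, their largest and smallest predicted odds must differ by a factor of at least $e^{2B}\approx3800$.

Table 1 takes $B=\log99$, which corresponds to risks between 1% and 99%. The last two rows use Proposition 3.1 with
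$$N_2(z)N_2(-z)=\frac{1+(z^2/12)^3}{1+z^2/12},\qquad N_3(z)N_3(-z)=1-\frac{z^2}{20}+\frac{z^4}{600}-\frac{z^6}{14400}.$$
The triangle inequality permits $b=0.635$ and $b=0.679$, respectively.

**Table 1.** Largest prevalence odds ratio compatible with calibration when $B=\log 99$.

| Logit moments matched in each class | Largest odds ratio |
|---|---|
| None | $9801$ |
| Mean (JFM) | $\approx20.7$ |
| Mean and variance | $\le1.76$ |
| First three moments | $\le1.02$ |

For a score range of this length, the COVID-19 rates are compatible with calibration under the JFM criterion. They become incompatible as soon as variances are also matched.

## 6. Conclusions and Discussion

Moving the balance conditions from probabilities to logits changes what they imply. The JFM criterion can coexist with calibration across large prevalence gaps, whose exact limit is given by Theorem 3.2. In those cases it does not equalize the error rates of Section 2. The classical incompatibility returns at about one moment per class for every $2\pi$ units of logit range, with the correction given by Theorem 4.1.

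These are population results, and they optimize over all score distributions. A parametric family may allow less. For example, if $\mu_k$ is normal, (1) makes $\theta_k$ the midpoint of the two conditional means, so JFM balance forces equal prevalences. We have not quantified the $o(\log B)$ remainder in Corollary 4.1, so Section 3.2 is the appropriate tool for small $B$. The transition when only one class is balanced, which corresponds to $|x|=1$, is not covered by Theorem 4.1.

## Appendix A. Proofs for Section 3

**Proof of Theorem 3.1.** Let $D$ denote (2). Suppose $a_1\le s-\log(P/Q)\le a_2$ on $I$. Integrating $e^{a_1}P\le e^sQ\le e^{a_2}P$ against $\mu_k$ and using (1) gives
$$a_1\le\theta_k-\log\frac{\int P\,d\mu_k}{\int Q\,d\nu_k}\le a_2.\tag{A.1}$$
The ratio does not depend on $k$, so $|\theta_2-\theta_1|\le D$.

If $D=0$, two identical groups attain the bound. For $D>0$ we use the usual separation argument for moment problems. No $(P,Q)\in\mathcal V_0\times\mathcal V_1$ satisfies $P<e^sQ<e^DP$ on $I$, because such a pair would be positive and have oscillation less than $D$. The subspace $\{(e^sQ-P,\ P-e^{s-D}Q)\}$ of $C(I)^2$ therefore misses the open cone of strictly positive pairs. By the Hahn–Banach and Riesz theorems, there are nonnegative measures $\mu_1,\mu_2$, not both zero, such that
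$$\int P\,d\mu_1=\int P\,d\mu_2,\qquad\int e^sQ\,d\mu_1=e^{-D}\int e^sQ\,d\mu_2$$
for all $P\in\mathcal V_0$ and $Q\in\mathcal V_1$. Taking $P=1$ shows that both can be normalized to probability measures. Taking $Q=1$ gives $\theta_2-\theta_1=D$. By (1), the displayed equations then express balance.

For the last assertion, mix the two extremal joint laws of score and outcome. Every mixture is calibrated and has the same class-conditional moments, and every intermediate prevalence occurs. A common translation finishes the proof. ∎

**Proof of Corollary 3.1.** Take $\mathcal V_0=\mathcal V_1=\operatorname{span}\{1,\phi\}$. If (2) vanishes, then $e^s$ is a uniform limit of nonconstant fractional-linear functions of $\phi$. These preserve cross-ratios, so $\phi$ and $e^s$ have the same cross-ratio at any four distinct points. Fixing three points shows that $\phi$ is fractional-linear in $e^s$, and hence in $\sigma$.

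Conversely, for such $\phi$ we have $e^s=P/Q$, where $P,Q\in\mathcal V_0$ have no common zero. Neither can vanish on $I$, so both may be taken positive. ∎

**Proof of Theorem 3.2.** As $u$ increases from 0, the right side of (3) increases strictly from $2\tanh(B/2)<B$ to infinity. This gives existence and uniqueness.

Put $c=1+\cosh u>B$, $E=\sinh u-u$ and $r(s)=(c+s)/(c-s)$. In the variable $v=\log r(s)$, the error $s-\log r(s)$ equals $c\tanh(v/2)-v$. This function is odd and is strictly concave for $v>0$. Its maximum over $v\ge0$ is $E$, attained at $v=u$, that is, at $s=\sinh u$. By (3), its value at $s=B$ is $-E$, which also shows that $\sinh u<B$. The error thus lies in $[-E,E]$ and equals $E,-E,E,-E$ at $-B,-\sinh u,\sinh u,B$.

A competitor $\tilde r$ with smaller oscillation could be rescaled so that $|s-\log\tilde r|<E$. Then $r-\tilde r$ would change sign three times, although its numerator has degree at most two. Hence (2) equals $2E$. Equality in (A.1) gives the supports. ∎

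**Proof of Proposition 3.1.** On $|z|\le B/2$, let $h(z)=z-\log\{N_n(z)/N_n(-z)\}$ with $h(0)=0$. The polynomial $N_n(z)N_n(-z)h'(z)$ has degree $2n$ and vanishes to order $2n$ at zero. It therefore equals its leading term, $(-1)^n\{n!/(2n)!\}^2z^{2n}$. Integration bounds $|h|$ by one quarter of the stated expression.

For $|z|=B/2$, put $s=z+\bar z$. The quantities $P=|N_n(z)|^2$ and $Q=|N_n(-z)|^2$ are polynomials of degree $n$ in $s$, positive on $[-B,B]$. Since $s-\log(P/Q)=2\operatorname{Re}h(z)$, Theorem 3.1 gives the result. ∎

**Proof of Proposition 3.2.** Start from $\mu_k=N(\theta_k-\frac12,1)$, for which $\int d\mu_k=\int e^{s-\theta_k}d\mu_k=1$. Both densities exceed some $c>0$ on $[0,1]$. Order the test functions as $1,e^s,s,se^s,s^2,s^2e^s,\dots$. For $j\ge1$ and $y\in\{0,1\}$, we enforce in this order
$$\int s^je^{y(s-\theta_1)}d\mu_1=\int s^je^{y(s-\theta_2)}d\mu_2.$$

At step $i$, cancel the current discrepancy by adding a nonnegative atom to whichever measure gives the required sign. Place it at $-M$ if $y=0$ and at $M$ if $y=1$. As $M\to\infty$, its integrals against the absolute values of all earlier test functions tend to zero.

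The test functions are linearly independent on $[0,1]$. We can therefore add to the same measure a signed density on $[0,1]$ that restores all earlier integrals and leaves the current one unchanged, with supremum norm tending to zero. Choose $M$ so that this norm and the absolute integrals just mentioned are below $c2^{-i}$. The limiting measures are nonnegative, integrate every test function absolutely, and satisfy all the equations. ∎

## Appendix B. Proof of Theorem 4.1

Put $t=s/B$. By Theorem 3.1, $\Delta=\Delta_{m,n}(B)$ is the infimum of the oscillation of $\log(P/Q)-Bt$ on $[-1,1]$. Fix $E>0$ and set
$$\lambda=\log\frac{\sinh E}2,\qquad\delta=B^{-1/2},\qquad\alpha_0=\arccos x.$$
We prove two statements.

- **Lower bound:** if $\Delta<2E$ along a subsequence, then $\tau\ge-2\lambda/\pi^2$.
- **Upper bound:** if $\tau>-2\lambda/\pi^2$, then $\limsup\Delta\le2E$.

They imply the theorem, because $\tau=-2\lambda/\pi^2$ is equivalent to $\sinh E=2e^{-\pi^2\tau/2}$. Unless indicated otherwise, constants depend only on $E$ and the compact set containing $x$. We write $\asymp$ for equality up to such constant factors.

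### B.1 Lower bound

Choose $P,Q$ so that $f(t)=e^{-Bt}P(t)/Q(t)$ lies in $(e^{-E},e^E)$ on $[-1,1]$. After a small perturbation, $P$ and $Q$ have exact degrees $m$ and $n$ and no common zero.

*Step 1: a counting identity.* Substitute $t=(\zeta+\zeta^{-1})/2$, with $\zeta=e^{-\eta+i\alpha}$ in the unit disc. Let $\sum_P$ and $\sum_Q$ denote sums, with multiplicity, over the points of the disc corresponding to zeros of $P$ and $Q$. Let
$$G(\zeta,\zeta')=\log\Big|\frac{1-\overline{\zeta'}\zeta}{\zeta-\zeta'}\Big|,\qquad G_P=\sum\nolimits_PG(\cdot,\zeta'),\qquad G_Q=\sum\nolimits_QG(\cdot,\zeta').$$
Comparing singularities, including the one at $\zeta=0$, gives
$$\log|f|=A+H-G_P+G_Q,\qquad A=B(x\eta-\sinh\eta\cos\alpha).\tag{B.1}$$
Here $H$ is harmonic in the disc and equals $\log f$ on the circle, so $|H|\le E$.

Because $f$ is real, $|f|$ is even in $\eta$. Hence $\partial_\eta\log|f|=0$ on the circle, where $\partial_\eta G$ is the Poisson kernel. Let $V$ be harmonic in the disc and smooth up to the circle. Differentiate (B.1), integrate against $V$, and apply Green's identity to obtain
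$$\sum\nolimits_PV-\sum\nolimits_QV=\frac B{2\pi}\int V\,(x-\cos\alpha)\,d\alpha+\frac1{2\pi}\int H\,\partial_\eta V\,d\alpha.\tag{B.2}$$
Give $V$ the boundary values $\chi((x-\cos\alpha)/\delta)$, where $\chi$ is a fixed smooth function with $|\chi|\le1$ that equals the sign function outside $[-1,1]$. The first term on the right is then $B\Omega(x)+O(1)$.

*Step 2: strip coordinates.* Map the disc conformally onto the strip $\{\xi+i\psi:0<\psi<\pi\}$. Send the arc $\cos\alpha<x$ to $\psi=0$, the other arc to $\psi=\pi$, and the real diameter to $\xi=0$. This map is the logarithm of a Möbius map, and the distance from $\zeta$ to $\{e^{\pm i\alpha_0}\}$ is $\asymp e^{-|\xi|}$. We use the same symbols for functions in either coordinate.

Let $T=\frac12\log B$. The bounded harmonic function $V-(1-2\psi/\pi)$ vanishes on both edges for $|\xi|\le T-C$. It and its gradient are therefore $O(e^{|\xi|-T})$ for $|\xi|\le T-C-1$. The rest of the circle has length $O(\delta)$. There $\partial_\eta V=O(1/\delta)$, since the boundary data are bounded and have second derivative $O(\delta^{-2})$. Thus (B.2) becomes
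$$m+n=B\Omega(x)-\frac1{\pi^2}\int_{-T}^T\{H(\xi)-H(\xi+i\pi)\}\,d\xi+\sum\nolimits_P(1-V)+\sum\nolimits_Q(1+V)+O(1).\tag{B.3}$$

*Step 3: moving to interior lines.* Fix a small $\varepsilon>0$ and put $T'=(1-\varepsilon)T$. Since $|H|\le E$, the Poisson formula for the strip lets us replace the edges in (B.3) by the lines $\psi=\varepsilon$ and $\psi=\pi-\varepsilon$, and $T$ by $T'$. The error is $O(\varepsilon T+1)$.

We claim that, for large $B$ and every $\zeta'$,
$$1-V(\zeta')\ge\frac1{\pi^2}\int_{-T'}^{T'}G(\xi+i\varepsilon,\zeta')\,d\xi.\tag{B.4}$$
The right side is continuous, is harmonic off the segment of integration, and vanishes on the circle. By the maximum principle it suffices to check (B.4) on that segment. There the integral over the whole line equals $2\varepsilon(\pi-\varepsilon)$, by the one-dimensional Green function of $(0,\pi)$. On the other hand, $1-V=2\varepsilon/\pi+O(e^{-\varepsilon T})$ on the segment. This proves the claim.

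The same argument bounds $1+V$ using the line $\psi=\pi-\varepsilon$. Substituting both bounds in (B.3),
$$m+n\ge B\Omega(x)-\frac1{\pi^2}\int_{-T'}^{T'}\Big\{(H-G_P)(\xi+i\varepsilon)+(-H-G_Q)(\xi+i\pi-i\varepsilon)\Big\}d\xi-O(\varepsilon T+1).\tag{B.5}$$

*Step 4: the capacity bound.* Let $U$ be the Green function of the complement of $[e^{-E},e^E]$ with pole at infinity. Explicitly, $U(w)=\log|W+\sqrt{W^2-1}|\ge0$, where $W=(w-\cosh E)/\sinh E$. It is subharmonic in the plane and satisfies
$$U(w)\le\log^+|w|+C,\qquad|w|\le e^{\lambda+U(w)}+C.\tag{B.6}$$
The second inequality follows from $|W|\le\cosh U$.

For a sufficiently small constant $\psi_0$, the region $0<\psi\le\psi_0$ is a thin lens along the arc $\cos\alpha<x$. In this lens, $\eta\asymp\psi e^{-|\xi|}$ and $x-\cos\alpha\asymp e^{-|\xi|}$. Consequently,
$$A=B\eta\{x-\cos\alpha+O(\eta^2)\}\ge cB\psi e^{-2|\xi|}\ge0.$$

The function $F=U(f)-A-G_Q$ is subharmonic in the lens, because its singularities at the zeros of $Q$ are removable. It vanishes on $\psi=0$. By (B.1) we have $\log^+|f|\le A+E+G_Q$, so (B.6) gives $F\le C$. The maximum principle for subharmonic functions bounded above in a strip now yields $F\le C\psi/\psi_0$. Using (B.1) and (B.6) again,
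$$e^{H-G_P}=|f|e^{-A-G_Q}\le e^{\lambda+F}+Ce^{-A}.$$

On the segment $\psi=\varepsilon$, $|\xi|\le T'$, we have $A\ge c\varepsilon B^{\varepsilon}$. Hence $H-G_P\le\lambda+O(\varepsilon)$ there for large $B$. Applying the same argument to $1/f$ at the other edge gives $-H-G_Q\le\lambda+O(\varepsilon)$ on the other segment. Now (B.5) gives
$$m+n\ge B\Omega(x)-\frac{2\lambda}{\pi^2}\log B-O(\varepsilon\log B+1).$$
Letting $B\to\infty$ and then $\varepsilon\to0$ proves the lower bound.

### B.2 Upper bound

We discretize a signed measure at barycenters and move the resulting points off the interval, following an idea from weighted polynomial approximation (Totik, 1994). Here the displacement is tuned so that the discretization error fills exactly the permitted range. Fix $\varepsilon>0$, and work along a subsequence realizing $\limsup\Delta$.

*Step 1: a signed density.* On the circle, let
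$$\ell(\alpha)=\log(2-2\cos\alpha)=-2\sum_{j\ge1}\frac{\cos j\alpha}j,\qquad\rho(\alpha)=\frac1{2\pi}\Big\{B(x-\cos\alpha)-\frac{2\lambda\sin\alpha_0}{\pi(x-\cos\alpha)}\Big\}.$$
We use the classical identity
$$\mathrm{p.v.}\int_{-\pi}^{\pi}\frac{\cos j\alpha}{\cos\alpha-x}\,d\alpha=\frac{2\pi\sin j\alpha_0}{\sin\alpha_0}.$$
It gives $\mathrm{p.v.}\int\rho=Bx=m-n$. Comparing Fourier coefficients, it also gives
$$\mathrm{p.v.}\int\ell(\alpha-\omega)\rho(\omega)\,d\omega=B\cos\alpha+\lambda\operatorname{sign}(x-\cos\alpha)+C_0\tag{B.7}$$
for $\alpha\ne\pm\alpha_0$, where $C_0$ does not depend on $\alpha$.

Let $d(\alpha)$ be the circular distance from $\alpha$ to $\{\pm\alpha_0\}$. For $d\ge C\delta$, with $C$ large, $\rho$ has the sign of $x-\cos\alpha$, and
$$|\rho|\asymp d/\delta^2,\qquad\rho'/\rho=O(1/d).\tag{B.8}$$

Delete an interval around $\alpha_0$ whose ends are at distance $\asymp\delta$, and at least $C\delta$, from $\alpha_0$. Delete its mirror image as well. A positive arc and a negative arc remain, with $|\rho|$-masses $m_0$ and $n_0$ satisfying $m_0-n_0=m-n+O(1)$. By (B.8), moving the ends outward by $O(\delta)$ reduces either mass by any prescribed bounded amount. We may therefore arrange that $m_0$ and $n_0$ are integers with $m_0-n_0=m-n$.

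Each deleted interval then has principal-value mass zero. It thus contributes $O(\delta/d(\alpha))$ to (B.7) when $d(\alpha)/\delta$ is large. Direct integration gives
$$m_0+n_0=B\Omega(x)-\frac{2\lambda}{\pi^2}\log B+O(1).$$
Since $\tau>-2\lambda/\pi^2$, it follows that
$$m-m_0=n-n_0\to\infty.\tag{B.9}$$

*Step 2: discretization.* Cut both arcs into cells $J_j$ of $|\rho|$-mass one, with lengths $l_j$ and barycenters $\alpha_j$. Define $\kappa>0$ by $\cosh\kappa=\coth E$, and put $h_j=\kappa l_j/(2\pi)$. Let $P(\cos\alpha)$ and $Q(\cos\alpha)$ be the products of
$$2\cosh h_j-2\cos(\alpha-\alpha_j)$$
over the cells of the positive and the negative arc, respectively. The partition is symmetric under $\alpha\mapsto-\alpha$. Hence $P$ and $Q$ are real polynomials of degrees $m_0$ and $n_0$, positive on $[-1,1]$.

Put $g(t)=\log\{P(t)/Q(t)\}-Bt-C_0$ and $d=d(\alpha)$. For large $d/\delta$, (B.7) gives
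$$g(\cos\alpha)=\lambda\operatorname{sign}(x-\cos\alpha)+\sum_j\pm g_j(\alpha)+O(\delta/d),$$
where the sign is that of $\rho$ on $J_j$, and
$$g_j(\alpha)=\log\{2\cosh h_j-2\cos(\alpha-\alpha_j)\}-\int_{J_j}\ell(\alpha-\omega)|\rho(\omega)|\,d\omega.$$

Fix a large integer $q$, and first consider cells more than $q$ steps from the cell containing $\alpha$. Taylor expansion about the barycenter gives $|g_j|\le Cl_j^2/|\alpha-\alpha_j|^2$, with circular distance understood. By (B.8), the total contribution of these cells is at most a constant times
$$\int\frac{\delta^2\,d\omega}{d(\omega)\,|\alpha-\omega|^2}=O\Big(\frac1q\Big)+O\Big(\frac{\delta^2}{d^2}\log\frac d\delta\Big),$$
where the integral is over those cells. The two terms come from $|\alpha-\omega|\le d/2$ and from its complement.

By (B.8), the remaining $2q+1$ cells have asymptotically equal lengths and uniform densities as $d/\delta\to\infty$. Let $v\in[-\frac12,\frac12]$ be the position of $\alpha$ relative to the midpoint of its cell, in units of that cell's length. Uniformly in $v$, the sum of their $g_j$ approaches
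$$\sum_{|j|\le q}\log\Big\{(v-j)^2+\frac{\kappa^2}{4\pi^2}\Big\}-2\int_{-q-1/2}^{q+1/2}\log|v-\omega|\,d\omega.$$
By the product formula for the sine and Stirling's formula, this converges uniformly, as $q\to\infty$, to
$$\log\{4|\sin(\pi v+i\kappa/2)|^2\}=\log(2\cosh\kappa-2\cos2\pi v).$$
Our choices of $\lambda$ and $\kappa$ give
$$\lambda+\log(2\cosh\kappa-2\cos2\pi v)=\log(\cosh E-\sinh E\cos2\pi v)\in[-E,E].$$
Choosing first $q$ and then $R$ large, we conclude that for all large $B$,
$$|g(t)|\le E+\varepsilon\qquad\text{if }t\in[-1,1]\text{ and }|t-x|\ge R\delta.\tag{B.10}$$

*Step 3: correction near $t=x$.* Write $t=x+\delta w$. The zeros of $PQ$ are the points $\cos(\alpha_j+ih_j)=x+\delta w_j$. For the $k$th cell from the nearest deleted interval, (B.8) gives $|w_j|\asymp\sqrt k$. For bounded $k$, $|\operatorname{Im}w_j|$ is bounded away from zero. Since $\sum k^{-3/2}<\infty$,
$$\Big|\frac{d^3}{dw^3}g(x+\delta w)\Big|\le2\sum_j|w-w_j|^{-3}\le C_R\qquad(-R-1\le w\le R+1).$$

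By (B.10), $g(x+\delta w)$ is bounded on $[R,R+1]$. Together with the third-derivative bound, this bounds the coefficients of its quadratic Taylor polynomial. The functions $g(x+\delta w)$ are therefore uniformly bounded and equicontinuous on $|w|\le R+1$. Along a further subsequence they converge uniformly there to a continuous function $g_\infty$.

Let $g_*$ be $g_\infty$ minus its truncation to $[-E-\varepsilon,E+\varepsilon]$. By (B.10), $g_*$ vanishes for $R\le|w|\le R+1$, so it extends by zero to a continuous function on $\mathbb R\cup\{\infty\}$. The Weierstrass theorem on this circle gives a positive rational function $r_0$, independent of $B$, with $|\log r_0+g_*|\le\varepsilon$ on $\mathbb R$.

Multiply $P/Q$ by $r_0((t-x)/\delta)$. Both degrees increase by a bounded amount, which (B.9) permits. For large $B$, the new error has absolute value at most $E+3\varepsilon$ on all of $[-1,1]$. Hence $\limsup\Delta\le2E+6\varepsilon$, and letting $\varepsilon\to0$ completes the proof. ∎
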